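\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vr}{v_{\mathrm{row}}}
\newcommand{\vt}{v_{\mathrm{tr}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Characterization of the Norms for which Two Sparse Regression
Models with Self Dictionary Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two convex models are commonly used to select the generating columns of a
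nearly separable matrix. One minimizes the sum of the row maxima of a
coefficient matrix, and the other minimizes its trace under linear
constraints. Gillis and Luce showed that they are equivalent when the residual
is measured by a weighted sum of column norms. We replace this hypothesis by a
necessary and sufficient one. For matrices with at least two rows, the models
are equivalent for all data, noise levels and positive objective weights if
and only if setting a column to zero never increases the norm. This covers the
Frobenius, spectral and maximum column norms. On a dense class of norms the
condition is necessary even with unit weights, and for Euclidean norms it is
necessary even on positive data arbitrarily close to a separable matrix of
rank two. For an arbitrary norm, the models are equivalent up to an explicit
factor in the noise level, and this factor is sharp.
\end{abstract}

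\paragraph*{Keywords} Nonnegative matrix factorization, separability, sparse
regression, self dictionary, monotone norms, correlated noise.

\section{Introduction}

Let the columns of $M\in\R^{m,n}$ be $n$ data points. The matrix $M$ is
\emph{separable} if $M=M(:,\mathcal K)H$ for a small index set $\mathcal K$ and
a nonnegative matrix $H$. Separability makes nonnegative matrix factorization
tractable, also under noise~\cite{AGKM12}. In hyperspectral unmixing, the set
$\mathcal K$ indexes the pure pixels~\cite{EMO12}.

\subsection{Self Dictionary Models and Their Equivalence}

One can search for $\mathcal K$ by looking for a matrix $X\ge0$ with few
nonzero rows and $M\approx MX$. Fix a norm $\norm{\cdot}$ on $\R^{m,n}$, a noise
level $\epsilon\ge0$ and a vector $p\in\R^n$ of positive weights. Write
$z_i(X)=\max_jX_{ij}$. The first convex model is
\begin{equation}\label{eq:row}
 \vr=\min_{X\in[0,1]^{n,n}}\ p^Tz(X)
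 \quad\text{s.t.}\quad \norm{M-MX}\le\epsilon .
\end{equation}
For the all-ones vector $p=\one$, its objective is the $\ell_{1,\infty}$ norm
used by Esser et al.~\cite{EMO12} and by Fu and Ma~\cite{FM16}. The second
model, due to Gillis and Luce~\cite{GL14} after Bittorf et al.~\cite{BRRT12}, is
\begin{equation}\label{eq:tr}
 \vt=\min_{X\in\Omega}\ p^T\diag(X)
 \quad\text{s.t.}\quad \norm{M-MX}\le\epsilon ,
\end{equation}
where $\Omega=\{X\mid 0\le X_{ij}\le X_{ii}\le1\ \forall i,j\}$. The weights
$p$ are part of the model in~\cite{GL14,GL18}, where they serve to separate
duplicate columns. Both minima are attained, since $X=I$ is feasible. As
$z(X)=\diag(X)$ on $\Omega$, we always have $\vr\le\vt$. Our starting point is
the following result.

\begin{theorem}[\cite{GL18}, Th.~2]\label{thm:GL}
Let $p=\one$ and $\norm{A}=\sum_j\alpha_j\norm{A(:,j)}_c$, where $\alpha_j>0$
and $\norm{\cdot}_c$ is a vector norm. Then $\vr=\vt$, the minimizers
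of~\eqref{eq:tr} are minimizers of~\eqref{eq:row}, and each minimizer
of~\eqref{eq:row} can be converted into a minimizer of~\eqref{eq:tr}.
\end{theorem}

The hypothesis leaves out the two norms with which~\eqref{eq:tr} is mostly
used. The recovery guarantees of~\cite{GL14} are proved for
$\max_j\norm{A(:,j)}_1$, and the fast gradient method of~\cite{GL18} is designed
for the Frobenius norm. Later work has dealt with unknown noise
levels~\cite{Miz21}, memory requirements~\cite{NFW21} and more general notions
of separability~\cite{PG19,PLNG25}. To our knowledge, it has neither enlarged
the class of norms in Theorem~\ref{thm:GL} nor provided a converse.

\subsection{Contribution and Outline of the Paper}

We call a norm \emph{column monotone} if replacing a column of a matrix by zero
never increases its norm. We show that this property decides whether the two
models are equivalent.

\begin{itemize}
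\item In section~\ref{sec:equiv} we prove that, for $m\ge2$, the models are
equivalent for all $M$, $\epsilon$ and $p$ if and only if the norm is column
monotone. No smoothness is assumed. Sufficiency comes from a refinement of the
argument in~\cite{GL18}; necessity is the main part of the work.

\item In section~\ref{sec:unit} we restrict to $p=\one$. For $m\ge3$ and
$n\ge4$, the same characterization holds on a dense class of norms containing
all Euclidean norms. For Euclidean norms and $m\ge4$, it already holds on
positive, nearly separable data.

\item In section~\ref{sec:general} we show that for any norm the two models
differ by at most an explicit factor in $\epsilon$, and that this bound is
attained.
\end{itemize}

\paragraph*{Notation} We write $A_j$ for the $j$th column of $A$, $e_j$ for the
$j$th unit vector, $\ip{\cdot}{\cdot}$ for the standard inner product of vectors
or matrices, and $|\cdot|$ for the associated length. We set
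$\varphi=\frac12\norm{\cdot}^2$, with subdifferential $\partial\varphi$ and
conjugate $\varphi^*$. Standard facts of convex analysis~\cite{Roc70} are used
freely.

\section{Equivalence of the Models \eqref{eq:row} and \eqref{eq:tr}}
\label{sec:equiv}

For $X\in[0,1]^{n,n}$ define
\begin{equation}\label{eq:T}
 T(X)=I-(I-X)D,\qquad D=\diag(d),\qquad
 d_i=\frac{1-z_i(X)}{1-X_{ii}},
\end{equation}
with $d_i=1$ if $X_{ii}=1$. This map costs $\mathcal O(n^2)$ operations and does
not depend on $M$, $\epsilon$, $p$ or the norm. The idea of raising a diagonal
entry while shrinking the rest of its column is from~\cite[App.~A]{GL18}. We use
the factor $d_i$ in place of the factor $X_{ii}/X_{ij}$ printed there, because
it makes the new residual an exact column scaling of the old one.

\begin{lemma}\label{lem:T}
For $X\in[0,1]^{n,n}$ we have $d\in[0,1]^n$, $T(X)\in\Omega$,
\[
 \diag(T(X))=z(X)\qquad\text{and}\qquad M-MT(X)=(M-MX)D .
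\]
If $X\in\Omega$, then $T(X)=X$.
\end{lemma}
\begin{proof}
From $X_{ii}\le z_i(X)\le1$ we get $0\le d_i\le1$. The diagonal entries of
$T(X)$ are $1-(1-X_{ii})d_i=z_i(X)$, and the other entries are
$X_{ij}d_j\in[0,z_i(X)]$. The formula for the residual follows
from~\eqref{eq:T}, and $D=I$ when $X\in\Omega$.
\end{proof}

Let $P$ range over the diagonal matrices with entries in $\{0,1\}$, and set
\begin{equation}\label{eq:K}
 K=\max_{P}\ \max_{A\ne0}\ \frac{\norm{AP}}{\norm{A}} .
\end{equation}
The norm is column monotone exactly when $K=1$. These are the column versions
of the suppression constant of a basis~\cite{AK06} and of orthant
monotonicity~\cite{CD23}. Every diagonal matrix $D$ with entries in $[0,1]$ is a
convex combination of the matrices $P$, so
\begin{equation}\label{eq:KD}
 \norm{AD}\le K\norm{A}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and let $\norm{\cdot}$ be any norm on $\R^{m,n}$. The following
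statements are equivalent.
\begin{enumerate}[(i)]
\item The norm is column monotone.
\item For all $M\in\R^{m,n}$, $\epsilon\ge0$ and $p>0$, we have $\vr=\vt$, every
minimizer of~\eqref{eq:tr} is a minimizer of~\eqref{eq:row}, and $T$ maps the
minimizers of~\eqref{eq:row} onto those of~\eqref{eq:tr}.
\item For all $M\in\R^{m,n}$, $\epsilon\ge0$ and $p>0$, we have $\vr=\vt$.
\end{enumerate}
The implication (i)$\Rightarrow$(ii) also holds for $m=1$.
\end{theorem}
\begin{proof}
Assume (i). By Lemma~\ref{lem:T} and~\eqref{eq:KD}, $T$ sends each feasible point
of~\eqref{eq:row} to a feasible point of~\eqref{eq:tr} with the same objective
value. Each feasible point of~\eqref{eq:tr} is feasible for~\eqref{eq:row}, has
the same value there, and is fixed by $T$. This gives (ii), which contains
(iii). The implication (iii)$\Rightarrow$(i) is proved in
Appendix~\ref{app:main}.
\end{proof}

Column monotone norms include the weighted $\ell_s$ norms of the vector of
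column norms, for $1\le s\le\infty$; Theorem~\ref{thm:GL} is the case $s=1$.
They also include all unitarily invariant norms and all induced
$\ell_s\to\ell_t$ norms. For such norms, the row maxima of a minimizer
of~\eqref{eq:row} form the diagonal of a minimizer of~\eqref{eq:tr}. In
particular, the guarantees of~\cite{GL14} for selecting columns from that
diagonal hold for~\eqref{eq:row}, in the norm for which they were proved.

\begin{remark}
Lemma~\ref{lem:T} does not require $X$ to be optimal. For column monotone norms
it therefore also transfers approximate solutions, and it applies when the
residual is penalized instead of constrained. Since
$\one^T(I-T(X))=\one^T(I-X)D$, one may add the constraint $\one^TX=\one^T$, used
in~\cite{NFW21}, to both models. For unnormalized data, \cite{GL18} replaces
$X_{ij}\le X_{ii}$ by $w_iX_{ij}\le w_jX_{ii}$. For $w>0$, Lemma~\ref{lem:T} holds
for this set with the same proof, if we put $z_i(X)=\max_jw_iX_{ij}/w_j$ and let
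$X$ range over $\{X\ge0\mid z(X)\le\one\}$. Thus the problem solved by the fast
gradient method of~\cite{GL18} is equivalent to least squares over this set with
a weighted $\ell_{1,\infty}$ penalty.
\end{remark}

In the implication (iii)$\Rightarrow$(i), one can drop neither the assumption
$m\ge2$ nor the quantifier over~$p$.

\begin{proposition}\label{prop:example}
The norm $\norm{[a,b]}^2=|a|^2+\ip ab+|b|^2$ on $\R^{m,2}$ is not column
monotone. Yet $\vr=\vt$ for all $M$ and $\epsilon$ if $m=1$ or if $p=\one$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\section{Unit Weights and Nearly Separable Data}\label{sec:unit}

We now return to the objective of Theorem~\ref{thm:GL}, that is, $p=\one$. Call a
norm \emph{regular} if $\varphi$ is real analytic with positive definite Hessian
on $\R^{m,n}\setminus\{0\}$. Call it \emph{Euclidean} if
$\norm{A}^2=\ip{A}{\cQ A}$ for a symmetric positive definite operator $\cQ$.
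Euclidean norms are regular. Regular norms are dense among all norms, because
polyhedral norms are dense and the square of the polyhedral norm
$\max_i|\ip{G^{(i)}}{A}|$ is the limit of
$\big(\sum_i\ip{G^{(i)}}{A}^{2k}\big)^{1/k}+|A|^2/k$ as $k\to\infty$.

\begin{theorem}\label{thm:unit}
Let $p=\one$, $m\ge3$ and $n\ge4$.
\begin{enumerate}[(a)]
\item A regular norm satisfies $\vr=\vt$ for all $M$ and $\epsilon$ if and only
if it is column monotone.
\item Let $m\ge4$ and let the norm be Euclidean and not column monotone. Then
there is an entrywise positive matrix $M^0$ of rank two, whose columns lie in
the cone of two of them, with the following property. For every $\delta>0$ there
are an entrywise positive $M$ with $\norm{M-M^0}<\delta$ and an
$\epsilon\in(0,\delta)$ such that $\vr<\vt$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unit}.
\end{proof}

For Gaussian noise with covariance $\cS$, the natural residual norm is the
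Euclidean norm with $\cQ=\cS^{-1}$. Partition these operators into $m\times m$
blocks, one for each pair of columns. Minimizing $\ip{A}{\cQ A}$ over one column
shows that the norm is column monotone exactly when $\cQ$, or equivalently
$\cS$, is block diagonal. For this norm and the dimensions of
Theorem~\ref{thm:unit}, the two models therefore agree on all inputs if and only
if the noise on different data points is independent. Correlation between the
coordinates of a single data point is harmless.

\section{Approximate Equivalence for Arbitrary Norms}\label{sec:general}

When equivalence fails, the constant $K$ from~\eqref{eq:K} bounds the failure. We
now display the dependence of the optimal values on $\epsilon$.

\begin{theorem}\label{thm:K}
For every norm and all $M$, $\epsilon$ and $p$,
\[
 \vt(K\epsilon)\le\vr(\epsilon)\le\vt(\epsilon).
\]
For every $K\ge1$ there is a norm on $\R^{3,3}$ with constant $K$ such that, for
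$M=I$ and $p=\one$, we have $\vt(\epsilon')>\vr(1)$ for all $0\le\epsilon'<K$.
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:T} and~\eqref{eq:KD}. For the
last claim, let $c=(3K-2)/2$ and
\[
 G=\begin{pmatrix}1-K&c&c\\0&2K-1&0\\0&0&2K-1\end{pmatrix},\qquad
 X=\begin{pmatrix}0&1&1\\0&0&0\\0&0&0\end{pmatrix},\qquad R=I-X .
\]
Define
\[
 N(A)=\max\Big\{\max_{i,j}|A_{ij}|,\ \tfrac1K\max_P|\ip{G}{AP}|\Big\},\qquad
 \norm{A}=\max\{N(A),|\ip GA|\}.
\]
The norm $N$ is column monotone and $N\le\norm{\cdot}\le KN$, so the constant of
$\norm{\cdot}$ is at most $K$. The three numbers $\ip{G_j}{R_j}$ are $1-K$, $K/2$
and $K/2$. Hence $\norm R=1$ and $\norm{[0,R_2,R_3]}\ge K$. Thus the constant
equals $K$, and $\vr(1)\le1$. If $Y\in\Omega$ and $\trace(Y)\le1$, then
$\ip GY\le(2K-1)\trace(Y)\le2K-1$. Therefore
$\norm{I-Y}\ge\trace(G)-(2K-1)=K$.
\end{proof}

\begin{remark}
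Weak correlations between data points have only a second order effect. Suppose
$(1-\rho)\mathcal D\preceq\cQ\preceq(1+\rho)\mathcal D$, where $\mathcal D$ is
block diagonal and positive definite and $0\le\rho<1$. Wielandt's
inequality~\cite[sec.~7.4]{HJ13} states that
$|\ip{U}{\cQ U'}|\le\rho\norm U\norm{U'}$ whenever $\ip{U}{\mathcal DU'}=0$. With
$U=AP$ and $U'=A-AP$ it gives $\norm A^2\ge(1-\rho^2)\norm{AP}^2$. Hence
$K\le(1-\rho^2)^{-1/2}$.
\end{remark}

\section{Conclusion and Further Work}

We have determined all norms for which the weighted models~\eqref{eq:row}
and~\eqref{eq:tr} are equivalent when $m\ge2$, and bounded the discrepancy for all
other norms. Two questions are not settled here. The first is the
characterization for $p=\one$ among norms that are not regular, or in dimensions
below those of Theorem~\ref{thm:unit}; Proposition~\ref{prop:example} shows that
the answer is different for $n=2$. The second is the characterization when $M$
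is required to be nonnegative, which we have obtained only for Euclidean norms
with $m,n\ge4$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

It remains to prove (iii)$\Rightarrow$(i). We first show that (iii) forbids two
configurations of a matrix and a subgradient. We then show that every norm which
is not column monotone admits one of them.

In all appendices, given $M$, $X$ and a subgradient $G\in\partial\varphi(R)$ at the
residual $R=M-MX$, we write
\[
 C=M^TG,\qquad\text{so that } C_{ij}=\ip{M_i}{G_j},\qquad\text{and}\qquad
 \gamma_i=\sum_j\max\{C_{ij},0\}.
\]
The subgradient inequality reads
\begin{equation}\label{eq:subgrad}
 \varphi(M-MY)\ge\varphi(R)+\ip{C}{X-Y}\qquad\text{for all }Y .
\end{equation}
We say that $X$ \emph{saturates $C$ at level} $z\in[0,1]^n$ if
$0\le X_{ij}\le z_i$ for all $i,j$, with $X_{ij}=z_i$ when $C_{ij}>0$ and
$X_{ij}=0$ when $C_{ij}<0$.

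\begin{lemma}\label{lem:budget}
Assume (iii), and let $X$ saturate $C$ at level $z$. Then there is $Y\in\Omega$
with $\diag(Y)\le z$ and $\norm{M-MY}\le\norm R$, such that $Y_{ij}=X_{ij}$
whenever $C_{ij}\ne0$.
\end{lemma}
\begin{proof}
Take $\epsilon=\norm R$, and let $\mathcal Z$ be the set of diagonals of the
feasible points of~\eqref{eq:tr}. It is nonempty, compact and convex. If
$z\notin\mathcal Z+\R^n_+$, separation gives $p\ge0$ with
$p^Tz<\min_{y\in\mathcal Z}p^Ty$. By compactness we may perturb $p$ to be
positive. Then $\vr\le p^Tz<\vt$, contrary to (iii). So there is a feasible $Y$
with $\diag(Y)\le z$. It satisfies $0\le Y_{ij}\le z_i$, so every term
$C_{ij}(X_{ij}-Y_{ij})$ is nonnegative. By~\eqref{eq:subgrad} the sum of these
terms is at most zero. Hence they all vanish.
\end{proof}

\begin{lemma}\label{lem:obstruction}
Assume (iii). Then there are no $R\in\R^{m,n}$, $G\in\partial\varphi(R)$ and
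$l\ne1$ with either of the following properties.
\begin{enumerate}[(A)]
\item $\ip{R_1}{G_1}<0<\ip{R_1}{G_l}$.
\item $R_1=\tau u-\theta R_l$ for some $u\in\R^m$, $\tau\in\R$ and $\theta>0$,
where
\[
 \ip{u}{G_1}=0,\qquad \ip{u}{G_l}>0,\qquad \ip{R_l}{G_1}>0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose (A) holds. Put $X_{1j}=1$ if $\ip{R_1}{G_j}>0$, let all other entries of
$X$ be zero, and put $M_j=R_j+X_{1j}R_1$. Then $X_{11}=0$, so $M_1=R_1$ and
$M-MX=R$. Moreover, $X$ saturates $C$ at level $e_1$. Lemma~\ref{lem:budget} gives
$Y\in\Omega$ with $Y_{11}=0$ and $Y_{1l}=1$, which is impossible.

Suppose (B) holds. Put $s=\theta/(1+\theta)$ and fix $\zeta$ with
\[
 \frac1{1+\theta}<\zeta<\min\Big\{1,\frac1\theta\Big\},
 \qquad\text{so that}\qquad 0<1-\theta\zeta<\zeta<1 .
\]
Let $z=\zeta e_1+se_l$. For large $L>0$ define
\begin{gather*}
 M_1=Lu,\qquad M_l=(1+\theta)(R_l+\zeta Lu),\\
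 X_{11}=1-\theta\zeta-\tau/L,\qquad X_{1l}=\zeta,\qquad X_{l1}=X_{ll}=s .
\end{gather*}
For $i\in\{1,l\}$ and $j\notin\{1,l\}$, put $X_{ij}=z_i$ if $\ip{M_i}{G_j}>0$. Let
all remaining entries of $X$ be zero, and put $M_j=R_j+X_{1j}M_1+X_{lj}M_l$ for
$j\notin\{1,l\}$. Since
\[
 (1-X_{11})M_1-sM_l=\tau u-\theta R_l=R_1,\qquad (1-s)M_l-\zeta M_1=R_l,
\]
we have $M-MX=R$. For large $L$ we have $0<X_{11}<\zeta$ and
\begin{align*}
 C_{11}&=0, & C_{1l}&=L\ip{u}{G_l}>0,\\
 C_{l1}&=(1+\theta)\ip{R_l}{G_1}>0, &
 C_{ll}&=(1+\theta)\big(\ip{R_l}{G_l}+\zeta L\ip{u}{G_l}\big)>0 .
\end{align*}
So $X$ saturates $C$ at level $z$. The matrix $Y$ from Lemma~\ref{lem:budget}
vanishes outside rows $1$ and $l$. It has $Y_{l1}=s$ and $Y_{1l}=\zeta$, and
therefore $Y_{11}=\zeta$. The first column of $M-MY$ is thus
\[
 (1-\zeta-\theta\zeta)Lu-\theta R_l .
\]
This is unbounded as $L\to\infty$, because $u\ne0$ and
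$1-\zeta-\theta\zeta<0$. But $\norm{M-MY}\le\norm R$, and $R$ does not depend on
$L$, a contradiction.
\end{proof}

We will find these configurations at minimizers of perturbed problems, using the
following optimality condition. Let $c$ and $\ell$ be smooth, and let $x$ be an
unconstrained local minimizer of $\varphi(c(x))+\ell(x)$. Then
\begin{equation}\label{eq:fermat}
 c'(x)^*G+\nabla\ell(x)=0\qquad\text{for some }G\in\partial\varphi(c(x)).
\end{equation}
Indeed, the directional derivative at $x$ is the support function of the compact
convex set $c'(x)^*\partial\varphi(c(x))+\nabla\ell(x)$. It is nonnegative, so
this set contains zero.

\begin{lemma}\label{lem:exist}
Let $m\ge2$, and suppose that setting the first column of some matrix to zero
increases its norm. Then (A) or (B) holds for some $R$,
$G\in\partial\varphi(R)$ and $l\ne1$.
\end{lemma}
\begin{proof}
Write matrices as $[w,B]$, with the columns of $B$ indexed by $2,\dots,n$. By
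assumption there is $B^0\neq0$ such that the nonempty compact convex set
$\mathcal W=\argmin_w\varphi([w,B^0])$ does not contain $0$. The function
$F(B)=\min_w\varphi([w,B])$ is finite, convex and homogeneous of degree two. Take
$E\in\partial F(B^0)$. Then $\ip{E}{B^0}=2F(B^0)>0$, so there is $l\ge2$ with
$\lambda:=\ip{E_l}{B^0_l}>0$. Put $b=B^0_l$, which is nonzero.

\medskip\noindent\emph{Case 1: the ray $\R_+b$ meets $\mathcal W$.}
The set $\mathcal I=\{t\in\R\mid tb\in\mathcal W\}$ is then a nonempty compact
interval contained in $(0,\infty)$. For $0\le\delta\le1$ consider, on $\R^2$,
\[
 \psi_\delta(t,s)=\varphi\big([tb,\ B^0+s\,be_l^T]\big)-\lambda s+s^2+\delta t .
\]
As $E\in\partial F(B^0)$, we have $\psi_0(t,s)\ge F(B^0)+s^2$. The minimizers of
$\psi_0$ are therefore the points of $\mathcal I\times\{0\}$. The functions
$\psi_\delta$ grow quadratically, uniformly in $\delta$. So they have minimizers,
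and these approach $\mathcal I\times\{0\}$ as $\delta\to0$. Fix a small
$\delta>0$ and a minimizer with $t>0$ and $2s<\lambda$, and let $R$ be the argument
of $\varphi$ there. By~\eqref{eq:fermat}, some $G\in\partial\varphi(R)$ satisfies
\[
 \ip{b}{G_1}=-\delta<0,\qquad \ip{b}{G_l}=\lambda-2s>0 .
\]
Since $R_1=tb$, this is (A).

\medskip\noindent\emph{Case 2: the ray $\R_+b$ does not meet $\mathcal W$.}
Strict separation gives $g$ with $\max_{w\in\mathcal W}\ip gw<0\le\ip gb$. Adding
a small positive multiple of $b$ to $g$, we may assume $\ip gb>0$. Pick
$w^0\in\mathcal W$ and put $\theta_0=-\ip{g}{w^0}/\ip gb>0$. Then
$w^0+\theta_0b$ is orthogonal to $g$. Because $m\ge2$, we can write
$w^0+\theta_0b=\tau_0u$ with $u\ne0$ and $\ip gu=0$, even if the left side is zero.
The line $\R u$ misses $\mathcal W$. Hence the finite convex function
$F_0(B)=\min_\tau\varphi([\tau u,B])$ satisfies $F_0(B^0)>F(B^0)$.

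For a matrix $H$ of the size of $B$ and for $\delta\ge0$, consider
\[
 \Psi(\theta,\tau,B)=\varphi\big([\tau u-\theta B_l,\ B]\big)-\ip HB+\delta\theta,
 \qquad \theta\ge0 .
\]
Its infimum over the face $\theta=0$ is $-F_0^*(H)$. Since $F_0(B)$ is at least a
positive multiple of $|B|^2$, the conjugate $F_0^*$ is finite, hence continuous.
For $H\in\partial F_0(B^0)$ and $\delta=0$,
\[
 \Psi(\theta_0,\tau_0,B^0)=F(B^0)-\ip{H}{B^0}<F_0(B^0)-\ip{H}{B^0}=-F_0^*(H).
\]
By continuity we can perturb $H$ and $\delta$ so that
\begin{equation}\label{eq:perturb}
 \ip{u}{H_l}\ne0,\qquad\delta>0,\qquad \Psi(\theta_0,\tau_0,B^0)<-F_0^*(H).
\end{equation}
The sublevel sets of $\Psi$ are now bounded. Indeed, the quadratic growth of
$\varphi$ bounds $B$ and $\tau u-\theta B_l$, the term $\delta\theta$ then bounds
$\theta$, and so $\tau$ is bounded. Thus $\Psi$ has a minimizer $(\theta,\tau,B)$,
and $\theta>0$ by~\eqref{eq:perturb}. Let $R=[\tau u-\theta B_l,B]$. The components
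of~\eqref{eq:fermat} for $\tau$, $\theta$ and $B_l$ give $G\in\partial\varphi(R)$
with
\[
 \ip{u}{G_1}=0,\qquad \ip{R_l}{G_1}=\delta>0,\qquad G_l-\theta G_1=H_l .
\]
Hence $\ip{u}{G_l}=\ip{u}{H_l}\ne0$. Replacing $(u,\tau)$ by $(-u,-\tau)$ if
necessary, we obtain (B).
\end{proof}

If the norm is not column monotone, the hypothesis of Lemma~\ref{lem:exist} holds
after renumbering the columns. By Lemma~\ref{lem:obstruction}, statement (iii)
then fails. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

Here $p=\one$ and the norm is regular. Then $\varphi$ is continuously
differentiable and strictly convex, and $\nabla\varphi$ is a homeomorphism with
inverse $\nabla\varphi^*$. By the inverse function theorem, $\varphi^*$ is smooth
with positive definite Hessian away from zero. For $i\in\{2,3\}$ we write $i'$ for
the other element of $\{2,3\}$.

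Without weights at our disposal, we need instances in which the nonzero rows of
$X$ share the same value of $\gamma_i$. Both parts of the theorem use the
following certificate.

\begin{lemma}\label{lem:cert}
Let $X\in[0,1]^{n,n}$ vanish outside its first three rows, and let
$G=\nabla\varphi(R)$. Suppose that $X$ saturates $C$ at level $z(X)$, that
$X_{11}<X_{12}$, that $M_1,M_2,M_3$ are linearly independent, and that
$\gamma_1=\gamma_2=\gamma_3>\gamma_j$ for all $j\ge4$. Then $\vr<\vt$ for
$\epsilon=\norm R$.
\end{lemma}
\begin{proof}
We have $\vr\le\one^Tz(X)$. Suppose $Y$ is feasible for~\eqref{eq:tr} with
$\trace(Y)\le\one^Tz(X)$. Then
\[
 \ip CY\le\sum_j\gamma_jY_{jj}\le\gamma_1\trace(Y)\le\gamma_1\one^Tz(X)=\ip CX .
\]
Since $\varphi(M-MY)\le\varphi(R)$, equality holds here and
in~\eqref{eq:subgrad}. Equality here forces $Y_{jj}=0$ for $j\ge4$, so $Y$ vanishes
outside its first three rows. Equality in~\eqref{eq:subgrad} gives $MY=MX$, by
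strict convexity. Linear independence now yields $Y=X$, although $X\notin\Omega$.
\end{proof}

\subsection{Regular Norms}

Call $R$ \emph{admissible} if $G=\nabla\varphi(R)$ satisfies $G_1=0$ and, for
$i\in\{2,3\}$,
\begin{equation}\label{eq:adm}
 -\tfrac14\ip{R_i}{G_i}<\ip{R_i}{G_{i'}}<0,\qquad
 \ip{R_i}{G_j}<0\quad\text{for all }j\ge4 .
\end{equation}
In particular $\ip{R_i}{G_i}>0$.

\begin{lemma}\label{lem:adm}
There is an admissible matrix.
\end{lemma}
\begin{proof}
We choose $G$ and put $R=\nabla\varphi^*(G)$. At first only the columns
$U=[G_2,G_3]$ of $G$ are nonzero. Write $\chi(U)=\varphi^*(G)$, so that
$\nabla\chi(U)=[R_2,R_3]$. The function $\chi(U)-\frac12\log\det(U^TU)$ tends to
infinity when $|U|\to\infty$ or $\det(U^TU)\to0$. So it has a minimizer of rank
two. There $\nabla\chi(U)=U(U^TU)^{-1}$, which gives
\[
 \ip{R_i}{G_i}=1,\qquad\ip{R_i}{G_{i'}}=0 .
\]
Regard $\beta_2=\ip{R_2}{G_3}$ and $\beta_3=\ip{R_3}{G_2}$ as functions of $U$. Let
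$\alpha_2,\alpha_3\ge0$ be not both zero. At the minimizer, the derivative of
$\alpha_2\beta_2+\alpha_3\beta_3$ in the direction
$\Delta=[\alpha_2G_3,\alpha_3G_2]$ equals
\[
 \ip{\nabla^2\chi(U)\Delta}{\Delta}+2\alpha_2\alpha_3>0 .
\]
So zero is not a convex combination of $\nabla\beta_2$ and $\nabla\beta_3$, and by
separation some direction strictly decreases both functions. A small step in that
direction gives the first part of~\eqref{eq:adm}. Now set $G_j=-\eta(G_2+G_3)$ for
$j\ge4$. For small $\eta>0$ the first part of~\eqref{eq:adm} persists. It implies
$\ip{R_i}{G_2+G_3}>0$, which is the second part.
\end{proof}

\begin{lemma}\label{lem:three}
If $R$ is admissible and $R_1,R_2,R_3$ are linearly independent, then $\vr<\vt$
for some $M$ and $\epsilon$.
\end{lemma}
\begin{proof}
Let $\sigma=G_2+G_3$ and $h_i=(R_i+\mu y)/\ip{R_i+\mu y}{G_i}$ for $i\in\{2,3\}$.
For small $\mu$, we solve
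\begin{equation}\label{eq:ift}
 y=\mu R_1+x(h_2+h_3),\qquad\ip y\sigma=1
\end{equation}
for $(y,x)\in\R^m\times\R$. At $\mu=0$ the vectors $h_i$ do not depend on $y$, and
$\ip{h_2+h_3}{\sigma}\in(\frac32,2)$ by~\eqref{eq:adm}. So~\eqref{eq:ift} is then a
nonsingular linear system, whose solution has $x\in(\frac12,\frac23)$. This
solution also satisfies
\begin{equation}\label{eq:signs}
 \ip{y}{G_i}>0,\qquad \ip{h_i}{G_{i'}}<0,\qquad \ip{y}{G_j}<0,\qquad
 \ip{h_i}{G_j}<0
\end{equation}
for $i\in\{2,3\}$ and $j\ge4$. By the implicit function theorem, the solution
extends continuously to small $\mu>0$, where these inequalities remain true.

For $i\in\{2,3\}$ and $j\ge4$ define
\begin{gather*}
 M_1=y/\mu,\qquad M_i=h_i/\mu,\qquad M_j=R_j,\\
 X_{1i}=\mu^2,\qquad X_{i1}=x,\qquad X_{ii}=1-\mu\ip{R_i+\mu y}{G_i},
\end{gather*}
and let all other entries of $X$ be zero. For small $\mu$ we have $x<X_{ii}<1$. The
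identities $M_1-x(M_2+M_3)=R_1$ and $(1-X_{ii})M_i-\mu^2M_1=R_i$ show that
$M-MX=R$. They also show that $M_1,M_2,M_3$ are linearly independent. Since
$G_1=0$ and $\ip{h_i}{G_i}=1$, it follows from~\eqref{eq:ift}
and~\eqref{eq:signs} that $X$ saturates $C$ at level $z(X)$ and that
$\gamma_1=\gamma_2=\gamma_3=1/\mu$. For $j\ge4$, the number $\gamma_j$ does not
depend on $\mu$. Hence Lemma~\ref{lem:cert} applies for small $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}(a)]
Sufficiency is part of Theorem~\ref{thm:main}. Conversely, assume $\vr=\vt$ for all
$M$ and $\epsilon$. For $B=[B_2,\dots,B_n]$ let $w(B)$ be the unique minimizer of
$w\mapsto\varphi([w,B])$. The matrices $[w(B),B]$ are exactly those with $G_1=0$.
By the analytic implicit function theorem, $w$ is real analytic on the connected
set $\{B\ne0\}$.

By Lemma~\ref{lem:adm}, the matrix $[w(B),B]$ is admissible for all $B$ in a nonempty
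open set. By Lemma~\ref{lem:three}, all $3\times3$ minors of $[w(B),B_2,B_3]$ vanish
on this set. Being analytic, they vanish for all $B\ne0$. The same argument applies
with the pair $\{2,3\}$ replaced by $\{2,4\}$ or $\{3,4\}$. If $B_2,B_3,B_4$ are
linearly independent, $w(B)$ therefore lies in each of the three planes spanned by
two of them, and so $w(B)=0$. Such $B$ are dense because $m\ge3$. Hence $w$ is
identically zero, which means that setting the first column to zero never
increases the norm. The numbering of the columns was arbitrary, so the norm is
column monotone.
\end{proof}

\subsection{Euclidean Norms and Positive Data}

We prove Theorem~\ref{thm:unit}(b). With $\cS=\cQ^{-1}$, the relation
$G=\nabla\varphi(R)$ reads $R=\cS G$. Subscripts on $\cS$ refer to its
$m\times m$ blocks, and $J=\{2,3\}$.

\paragraph*{Choice of four columns.}
Since $\cS$ is not block diagonal, neither is its principal submatrix $\cS'$ on
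some set of four columns, nor the inverse of $\cS'$. Number these columns
$1,\dots,4$ so that the $(1,4)$ block of $(\cS')^{-1}$ is nonzero. The Schur
complement of $\cS_{JJ}$ in $\cS'$ is the inverse of the principal $\{1,4\}$
submatrix of $(\cS')^{-1}$, so it is not block diagonal. That is,
\[
 \Sigma:=\cS_{14}-\cS_{1J}\cS_{JJ}^{-1}\cS_{J4}\ne0 .
\]
We only use matrices $G$ that vanish outside columns $2,3,4$. For these,
\begin{equation}\label{eq:schur}
 R_1=\cS_{1J}\cS_{JJ}^{-1}R_J+\Sigma G_4 .
\end{equation}

\paragraph*{Choice of a plane.}
There are a positive unit vector $a$ and vectors $g,h$ orthogonal to $a$ with
$\ip{h}{\Sigma g}\ne0$. Otherwise the polynomial
$(|a|^2I-aa^T)\Sigma(|a|^2I-aa^T)$ would vanish for all positive $a$, hence for all
$a$. Taking $a\ne0$ orthogonal to any two given vectors would then show
$\Sigma=0$. As $m\ge4$, there is a unit vector $f$ orthogonal to $a$, $g$ and $h$.
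Let $V$ be the plane spanned by $a$ and $f$. Then $g,h\in V^\perp$.

\paragraph*{Choice of the residual.}
Let $\mathcal T$ be the inverse of the compression of $\cS_{JJ}^{-1}$ to
$V\times V$; it is symmetric and positive definite. For $\alpha,\beta>0$ and
$\rho\ge0$ put
\[
 [R^0_2,R^0_3]=\mathcal T\,[\alpha(\rho a+f),\ \beta(\rho a-f)],\qquad
 G_J=\cS_{JJ}^{-1}[R^0_2,R^0_3].
\]
The orthogonal projections of $G_2$ and $G_3$ on $V$ are then $\alpha(\rho a+f)$
and $\beta(\rho a-f)$. Let $\Pi$ be the positive definite $2\times2$ Gram matrix of
$[f,0]$ and $[0,-f]$ with respect to $\mathcal T$. Take $\alpha=\Pi_{11}^{-1/2}$ and
$\beta=\Pi_{22}^{-1/2}$. For $\rho=0$, the inequality
$\Pi_{12}^2<\Pi_{11}\Pi_{22}$ gives
\[
 \ip{f}{R_2^0}=\alpha\Pi_{11}+\beta\Pi_{12}>0,\qquad
 -\ip{f}{R_3^0}=\alpha\Pi_{12}+\beta\Pi_{22}>0 .
\]
Fix a small $\rho>0$, and with it $R_2^0$ and $R_3^0$. Then for $i\in J$:
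\begin{enumerate}
\item[(P1)] $\ip{R^0_i}{G_i}>0>\ip{R^0_i}{G_{i'}}$;
\item[(P2)] $V$ has a basis $W_2,W_3$ of positive vectors with
$\ip{W_i}{G_i}=1$ and $\ip{W_i}{G_{i'}}=0$.
\end{enumerate}
For (P2), take $W_2=(a/\rho+f)/(2\alpha)$ and $W_3=(a/\rho-f)/(2\beta)$. Both
properties survive small changes of $G_J$, with $W_2,W_3$ depending continuously
on $G_J$.

We make two such changes. First, put $G_4=\eta g$ and adjust $G_J$ so that
$R=\cS G$ still has $R_i=R_i^0$ for $i\in J$. By~\eqref{eq:schur}, $\ip{h}{R_1}$ is a
nonconstant affine function of $\eta$. So we can fix a small $\eta$ with
$R_1\notin V$. Second, for small $\mu>0$, keep $G_4$ and adjust $G_J$ so that
\begin{equation}\label{eq:shift}
 R_i+\mu^2R_1=R^0_i\qquad(i\in J).
\end{equation}
This linear system for $G_J$ has matrix $\cS_{JJ}$ at $\mu=0$, so its solution is
continuous in $\mu$ near zero. Thus (P1), (P2) and $R_1\notin V$ still hold, and $G$,
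$R$, $W_2$, $W_3$ converge as $\mu\to0$. The limits $\bar W_2,\bar W_3$ are positive
and linearly independent.

\paragraph*{The instance.}
Define $x$ by $2x=1-\mu\ip{R_1}{G_2+G_3}-\mu\max\{\ip{R_1}{G_4},0\}$. For $i\in J$
and $j\ge4$ put
\begin{gather*}
 X_{1i}=\mu^2,\qquad X_{i1}=x,\qquad X_{ij}=\tfrac14,\\
 X_{ii}=1-\mu\ip{R^0_i}{G_i}-\mu^2x,\qquad X_{i'i}=-\mu\ip{R^0_i}{G_{i'}}-\mu^2x .
\end{gather*}
Put $X_{14}=\mu^2$ if $\ip{R_1}{G_4}>0$, and let all other entries be zero. By (P1),
for small $\mu$ we have $X\in[0,1]^{n,n}$ and $z_i(X)=X_{ii}$ for $i\in J$. Let
\[
 M_i=W_i/\mu,\qquad M_1=R_1+x(M_2+M_3),\qquad
 M_j=R_j+X_{1j}M_1+\tfrac14(M_2+M_3).
\]
By (P2), $R_i^0=\ip{R_i^0}{G_2}W_2+\ip{R_i^0}{G_3}W_3$. So for $i\in J$, column $i$ of
$M-MX$ is $R_i^0-\mu^2R_1$, which is $R_i$ by~\eqref{eq:shift}. The other columns
agree with those of $R$ by definition. As $R_1\notin V$, the vectors $M_1,M_2,M_3$
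are linearly independent.

Since $G_4\in V^\perp$, the only nonzero entry in row $i\in J$ of $C$ is
$C_{ii}=1/\mu$. In the first row, $C_{1i}=\ip{R_1}{G_i}+x/\mu>0$ for $i\in J$,
$C_{14}=\ip{R_1}{G_4}$, and the other entries vanish. Hence $X$ saturates $C$ at
level $z(X)$, and the choice of $x$ gives $\gamma_1=\gamma_2=\gamma_3=1/\mu$. As
$\mu\to0$,
\[
 \mu M\ \longrightarrow\ M^0:=[\bar W_2,\bar W_3]
 \begin{pmatrix}\frac12&1&0&\frac14&\cdots&\frac14\\[2pt]
 \frac12&0&1&\frac14&\cdots&\frac14\end{pmatrix},
\]
and so $\mu\gamma_j\to\frac12$ for $j\ge4$. For small $\mu$, Lemma~\ref{lem:cert}
gives $\vr<\vt$ for the data $M$ and $\epsilon=\norm R>0$. Multiplying $M$ and
$\epsilon$ by $\mu$ changes neither value. Since $\mu M\to M^0$, which is positive,
and $\mu\norm R\to0$, this proves (b).\qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

The norm is not column monotone, because $\norm{[-b/2,b]}^2=\frac34\norm{[0,b]}^2$.
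Let $X$ be a minimizer of~\eqref{eq:row}, and let $z=z(X)$. If $R=0$, then $T(X)$ is
feasible for~\eqref{eq:tr} and we are done. We are also done if $X\in\Omega$. By
symmetry we may thus assume $R\ne0$ and $X_{11}<X_{12}$. Here
$G=[R_1+R_2/2,\ R_2+R_1/2]$.

Since $\epsilon>0$, the identity matrix satisfies the residual constraint strictly.
So there is a multiplier $\nu\ge0$ such that $X$ minimizes $p^Tz(Y)-\nu\ip CY$ over
$Y\in[0,1]^{2,2}$, and $\nu>0$ because $X\ne0$. It follows that $X$ saturates $C$ at
level $z$, that $\nu\gamma_i\ge p_i$ if $z_i>0$, and that $\nu\gamma_i\le p_i$ if
$z_i<1$. In particular $C_{11}\le0$ and $\nu C_{12}\ge p_1$. From $R^TG=(I-X)^TC$ we
get
\[
 \ip{R_1}{G_1}=(1-X_{11})C_{11}-X_{21}C_{21}\le0 .
\]
This means $\ip{R_1}{R_2}\le-2|R_1|^2$, and hence
\begin{equation}\label{eq:neg}
 \ip{R_1}{G_2}\le0 .
\end{equation}
Moreover,
$(1-X_{22})C_{22}-z_1C_{12}=\ip{R_2}{G_2}=\norm R^2-\ip{R_1}{G_1}>0$. Therefore
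$C_{22}>0$ and $X_{22}=z_2<1$.

If $p=\one$, then $C_{12}\ge1/\nu\ge\gamma_2\ge C_{22}$, and
\begin{align*}
 \ip{R_1}{G_2}&=(1-X_{11})C_{12}-X_{21}C_{22}\ge(1-z_1)C_{12}-z_2C_{22}\\
 &=\ip{R_2}{G_2}+C_{12}-C_{22}>0 .
\end{align*}
This contradicts~\eqref{eq:neg}, so the case does not occur.

If $m=1$, then $M_1\neq0$ since $C_{12}>0$, and after replacing $M$ by $-M$ if
necessary we have $M_1>0$. From $C_{12},C_{22}>0$ we get $G_2>0$ and $M_2>0$.
By~\eqref{eq:neg}, $R_1\le0$, that is, $(1-X_{11})M_1\le X_{21}M_2$. We can
therefore lower $X_{21}$ by $(z_1-X_{11})M_1/M_2$, keeping it nonnegative, and raise
$X_{11}$ to $z_1$. The new matrix lies in $\Omega$, has diagonal $z$, and has the same
residual. Hence $\vt=\vr$.\qed

\end{document}
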